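# A Two-Point Counterexample for Counterfactual Data Augmentation with Guessed Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual data augmentation is meant to make a representation insensitive to interventions on a spurious variable. Mouli, Zhou and Ribeiro showed that it can fail when the augmenter conditions on the most probable value of that variable. We give a simpler proof of their theorem, using a model with a binary input in which the augmenter returns every example unchanged. Every representation then satisfies the augmentation constraints, although only constant ones are counterfactual-invariant. The only numerical step is a comparison of two probabilities.

## 1 Introduction

A predictor that uses a spurious feature can break when the distribution of that feature shifts. Veitch et al. [2021] and Mouli and Ribeiro [2022] address this with *counterfactual invariance*, the requirement that interventions on the feature leave the representation unchanged.

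Counterfactual data augmentation (CDA) pursues this goal by training on edited examples [Lu et al., 2020, Kaushik et al., 2020]. Joshi and He [2022] trace some of its failures to a lack of variety in the edits, and Reddy et al. [2023] study it under confounding. The work closest to ours is Mouli et al. [2022], whose Theorem 1 says that CDA need not give counterfactual invariance when the augmenter first guesses the context of the input. Their proof is the only one we know of. It compares two integral formulas, and then derives both systems of invariance constraints on a four-point input space by computing counterfactual distributions.

We reprove the theorem with a model in which the augmentation imposes no constraints at all, so there is no system to derive. The idea is that the guess should be right exactly for those individuals whose input does not respond to the context. Our example adapts the sarcastic reviewer of Mouli et al. [2022], with a different mechanism. We sort individuals by their response to an intervention, a device taken from Balke and Pearl [1994] and applied to counterfactual invariance by Fawkes and Evans [2023]. The proof uses no result from these papers.

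## 2 Counterfactual Invariance

**Structural causal model.** A structural causal model (SCM) gives a distribution for the exogenous variables and an assignment for each remaining variable [Pearl, 2009, Chapter 7]. We write $X\in\mathcal X$ for the input and $Z$ for one of its parents, called the context.

**Counterfactuals.** The variable $X(z)$ is the value of $X$ when $Z$ is set to $z$ and all other assignments and exogenous values are kept. It lives on the same probability space as $X$ and $Z$. Its counterfactual distribution given some evidence is its ordinary conditional distribution.

**Definition 1** (Counterfactual invariance [Mouli and Ribeiro, 2022]). A representation $\Gamma:\mathcal X\to\mathbb R^d$ is *counterfactual-invariant* to $Z$ if, for all $x\in\operatorname{supp}(X)$ and $z\in\operatorname{supp}(Z)$,

$$
\Gamma(X(z))=\Gamma(x)\quad\text{almost surely under}\quad P_x:=P(\,\cdot\mid X=x). \tag{1}
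$$

## 3 Example: One-Word Reviews

**Structural causal model for the reviews.** A product has quality $C$, uniform on $\{-1,1\}$. Independently of $C$, its reviewer is factual ($U=1$) with probability $0.9$ and sarcastic ($U=-1$) with probability $0.1$. The reviewer's sentiment $Z$ and one-word review $X\in\{-1,1\}$ are

$$
Z:=C,\qquad
X:=\begin{cases} C & \text{if } U=1,\\ -Z & \text{if } U=-1.\end{cases} \tag{2}
$$

Factual reviewers report the quality whatever they feel, while sarcastic reviewers write the opposite of what they feel. The label is $Y:=C$, so the sentiment is spurious.

**Augmenting the reviews.** An annotator who reads "good" guesses that the reviewer liked the product. A reviewer who liked it and wrote "good" must be factual, and would have written "good" under either sentiment. The annotator therefore changes nothing. The sarcastic reviewers, whose reviews would have changed, are never considered.

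## 4 CDA with a Guessed Context

The next two definitions are due to Mouli et al. [2022].

**Definition 2** (Context-guessing machine). On input $x$, a *context-guessing machine* adopts the context $z^{\mathrm{MAP}}(x)=\operatorname{argmax}_z P(Z=z\mid X=x)$.

**Definition 3** (Guess-CDA and its invariance). Let

$$
Q_x:=P_x\big(\,\cdot\mid Z=z^{\mathrm{MAP}}(x)\big).
$$

For each training pair $(x,y)$ and $z\in\operatorname{supp}(Z)$, *Guess-CDA* adds a pair $(x',y)$, with $x'$ drawn from the law of $X(z)$ under $Q_x$. A representation $\Gamma$ is *Guess-CDA-invariant* if, for all $x\in\operatorname{supp}(X)$ and $z\in\operatorname{supp}(Z)$,

$$
\Gamma(X(z))=\Gamma(x)\quad\text{almost surely under } Q_x. \tag{3}
$$

Conditioning on the guess presupposes that it has positive posterior probability. This is automatic for discrete $Z$, whatever the input space. Appendix A.2 comments on continuous $Z$.

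Theorem 1 of Mouli et al. [2022] asserts that, over SCMs with $Z\to X$, condition (3) does not in general imply condition (1). This is a claim that a counterexample exists, since in some models, such as $X:=Z$, the two conditions coincide. Part (b) below gives their theorem with the largest possible gap between the conditions. Part (a) is the comparison that they establish along the way.

**Theorem 1** (Guess-CDA-invariance is strictly weaker than counterfactual invariance).

**(a)** *In any SCM with $Z\to X$, every counterfactual-invariant representation is Guess-CDA-invariant, and the support of $X(z)$ under $Q_x$ is contained in its support under $P_x$.*

**(b)** *There is an SCM with $Z\to X$ in which every representation is Guess-CDA-invariant, but only constant representations are counterfactual-invariant. In this SCM, $\Gamma(x)=x$ satisfies (3) and violates (1).*

The proof is in Appendix A.1. Part **(a)** holds because conditioning preserves null events. Part **(b)** is the annotator's reasoning from Section 3.

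## 5 Remedy

Mouli et al. [2022] suggest sampling the context from its posterior, or considering all likely contexts. Sampling restores (1), because averaging $P_x(\,\cdot\mid Z)$ over the posterior of $Z$ returns $P_x$.

No fixed cutoff for "likely" guarantees exact invariance. Indeed, let the sarcasm probability in (2) be any $\varepsilon\in(0,1/2)$. The proof still applies, and the one omitted context has posterior probability $\varepsilon$.

## 6 Conclusions

Guess-CDA tests invariance only on individuals whose context is guessed correctly. If none of them responds to the context, it tests nothing. A binary input is enough for this to happen, even when the guess is almost always right.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* **(a)** The measure $Q_x$ is $P_x$ conditioned on an event, so every $P_x$-null event is $Q_x$-null. Apply this to $\{\Gamma(X(z))\ne\Gamma(x)\}$ for the first claim, and to $\{X(z)\in O\}$ with $O$ open for the second.

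**(b)** Take the SCM (2). Without intervention, $X=UZ$. Hence, for each $x\in\{-1,1\}$,

$$
P(X=x,\,Z=x)=0.45\;>\;0.05=P(X=x,\,Z=-x),
$$

and so $z^{\mathrm{MAP}}(x)=x$. The event $\{X=x,\,Z=x\}$ forces $U=1$, and therefore $X(z)=C=x$ for both values of $z$. Thus every $\Gamma$ satisfies (3).

The event $\{X=1,\,U=-1\}$ has positive probability, and on it $X(1)=-1$. Thus (1) requires $\Gamma(-1)=\Gamma(1)$. ∎

### A.2 Remarks on the Assumptions

The proof above is complete. These remarks concern its scope.

**Independent noise.** In (2), the context is correlated with another cause of $X$, as the theorem allows. The counterexample of Mouli et al. [2022] has a context independent of the noise, and four input values. Under that restriction, our argument works with three.

Let $Z\in\{0,1\}$ with $P(Z=1)=2/3$. Let independent noise select the mechanism $X:=2Z$, $X:=1$ or $X:=1-Z$, with probabilities $1/2$, $1/3$ and $1/6$. The joint probabilities, multiplied by $18$, are:

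| | $X=0$ | $X=1$ | $X=2$ |
|---|---|---|---|
| $Z=0$ | 3 | 3 | 0 |
| $Z=1$ | 2 | 4 | 6 |

So $z^{\mathrm{MAP}}(x)=x$ for $x\in\{0,1\}$, and the guess is always wrong under the third mechanism. That is the only mechanism under which $Z$ affects the parity of $X$. Parity therefore satisfies (3) and violates (1).

**Linear models.** The same reasoning verifies the linear example of Mouli et al. [2022] without computing counterfactual distributions. There $X:=Z+2U$, where $Z$ is uniform on $\{-1,1\}$ and $U$ independently equals $-1,0,1$ with probabilities $0.4,0.2,0.4$.

An input $x=\pm1$ arises from $(Z,U)=(x,0)$ with probability $0.1$, and from $(Z,U)=(-x,x)$ with probability $0.2$. The guess is therefore wrong whenever $U=0$. When $U\neq0$, the sign of $X(z)$ equals $U$ for both $z$, so $\Gamma=\operatorname{sign}$ satisfies (3). Condition (1), however, gives $\Gamma(2u-1)=\Gamma(2u+1)$ for $u=-1,0,1$, which makes $\Gamma$ constant.

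**Continuous contexts.** If the guess has posterior probability zero, Definition 3 needs a convention. Suppose the law of $X(z)$ under $Q_x$ is defined as a weak limit of its laws under $P_x$ conditioned on $Z$ lying in shrinking neighborhoods of the guess. The support inclusion in (a) then persists, because an open set that is null for each of these laws is null for their weak limit. Part (b) does not depend on any such convention.
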